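# A short proof of the evaluation complexity bounds for cubic regularization on rank-deficient least-squares and equality-constrained problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cartis, Gould and Toint showed that adaptive cubic regularization needs $\mathcal{O}(\epsilon^{-3/2})$ evaluations to bring either the norm of a residual or the gradient of that norm below $\epsilon$, whatever the rank of the Jacobian. They assume that the residual and its first two derivatives are Lipschitz continuous and that the model Hessians are accurate along the steps. We give a short, self-contained proof, in which the arithmetic–geometric mean inequality replaces the separate analysis of slow and fast iterations.

The same one-step estimate, together with the triangle inequality, gives their $\mathcal{O}(\epsilon_d^{-3/2}\epsilon_p^{-1/2})$ bound for equality-constrained problems with dual and primal tolerances $\epsilon_d\le\epsilon_p^{1/3}$. This part uses their smoothness and boundedness assumptions. It also requires either that the steps stay where the objective is assumed smooth, as their proof implicitly does, or that $\epsilon_p$ is below a fixed problem constant.

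# 1 Introduction

Given a smooth function $r:\mathbb{R}^n\to\mathbb{R}^m$ with Jacobian $J$, consider the nonlinear least-squares problem

$$\min_{x\in\mathbb{R}^n}\ \Phi(x)\stackrel{\rm def}{=}\tfrac12\|r(x)\|^2, \tag{1.1}$$

where the norm is Euclidean. When $J$ may lose rank, a small gradient $\nabla\Phi=J^Tr$ says little about whether $\|r\|$ can still be reduced by a large factor. Cartis, Gould and Toint [4] therefore stop when $\|r\|\le\epsilon_p$ or $\|J^Tr\|\le\epsilon_d\|r\|$. Their main theorem [4, Theorem 3.2] states that, under Lipschitz and Hessian-accuracy assumptions, the cubic regularization method ARC$_{(\rm S)}$ of [2, 3] passes this test within $\mathcal{O}(\max\{\epsilon_d^{-3/2},\epsilon_p^{-1/2}\})$ evaluations. Related bounds for higher-order and tensor-Newton models are given in [5, 9].

The difficulty is that a cubic step guarantees a decrease in terms of the gradient at the *new* iterate, where the residual may be much smaller than at the old one. This does not arise for regularized Gauss–Newton methods, for which Onwunta and Royer [11] have a short proof of the weaker order $\epsilon_d^{-2}\log(1/\epsilon_p)$. In [4], the successful iterations are divided into two classes according to how far the residual falls, and each class receives its own decrease estimates for $\|r\|$ and $\|r\|^{1/2}$. The earlier analysis of gradient-dominated functions by Nesterov and Polyak [10, Theorem 7] also has two regimes.

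We treat all these iterations alike. The one-step estimate bounds the *sum* of the $3/2$-powers of the ratios of consecutive residual norms from above. Their *product* telescopes, and is bounded from below until the algorithm stops. Comparing the two means proves the theorem. Averaging consecutive ratios in this way is a device used by Doikov and Nesterov [8, proof of Theorem 2] for a regularized Newton method on convex problems. Our observation is that it gives the bound of [4] at once, with the same constants for the successful iterations. We have not seen it used for this purpose.

The second result of [4], Theorem 5.4 there, bounds the cost of a target-following method for equality constraints. Its proof combines the two-class estimates with an auxiliary minimization in two variables, solved through its KKT conditions. Later two-phase methods appear in [1, 6, 7], and the analysis in [6] still relies on that minimization. We replace it by the triangle inequality, after noting that each target is the smallest one that keeps the residual norm within $\epsilon_p$.

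We prove both results for the original algorithms, without quoting any lemma from [4] or elsewhere. Two details of the statements in [4] need care.

- The explicit constant for the total number of iterations can fail when a free parameter $\beta$ is very small. We prove a bound valid for every $\beta$, recover the printed one outside a degenerate range, and give a counterexample within that range.
- In the constrained problem, the objective is assumed smooth only near the feasible set, and the proof in [4] takes for granted that the steps remain there. We state this condition and show that it can be dropped for small $\epsilon_p$.

Section 2 describes ARC$_{(\rm S)}$ and proves its standard properties. Section 3 contains the least-squares bound. The target-following method is described in Section 4 and analyzed in Section 5, and Section 6 concludes.

# 2 The cubic regularization method and its basic properties

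## 2.1 Description of the algorithm

At the iterate $x_k$, the method forms the model

$$m_k(s)=\Phi(x_k)+s^T\nabla\Phi(x_k)+\tfrac12s^TB_ks+\tfrac13\sigma_k\|s\|^3, \tag{2.1}$$

with $B_k$ symmetric. For a fixed $\kappa_\theta\in(0,1)$, the step must satisfy

$$-s_k^T\nabla\Phi(x_k)=s_k^TB_ks_k+\sigma_k\|s_k\|^3\ge0 \tag{2.2}$$

and

$$\|\nabla m_k(s_k)\|\le\kappa_\theta\min\{1,\|s_k\|\}\,\|\nabla\Phi(x_k)\|. \tag{2.3}$$

**Algorithm 2.1: ARC$_{(\rm S)}$ [2, 3].**

Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $\gamma_2\ge\gamma_1>1$ and $0<\eta_1\le\eta_2<1$. Repeat the following for $k=0,1,\ldots$ until a stopping test is met.

1. Find $s_k$ satisfying (2.2) and (2.3).
2. Let $\rho_k=[\Phi(x_k)-\Phi(x_k+s_k)]/[\Phi(x_k)-m_k(s_k)]$.
3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
4. Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k>\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ if $\rho_k<\eta_1$.

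By (2.3), a zero step is possible only if $\nabla\Phi(x_k)=0$, and we then set $\rho_k=1$. Substituting (2.2) in (2.1) gives

$$\Phi(x_k)-m_k(s_k)=\tfrac12s_k^TB_ks_k+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3. \tag{2.4}$$

In particular, no iteration increases $\|r\|$.

## 2.2 Assumptions and standard estimates

We use the following consequences of assumptions AR.1–AR.4 and AM.4 of [4].

**AR** On an open set containing all the segments $[x_k,x_k+s_k]$, the function $r$ is twice continuously differentiable, each $r_i$ is $\kappa_{r_i}$-Lipschitz and $J$ is $\kappa_J$-Lipschitz. Moreover, $\|\nabla^2r_i(x)-\nabla^2r_i(x_k)\|\le L_i\|x-x_k\|$ for all $i$, all $k$ and all $x\in[x_k,x_k+s_k]$.

**AM** There is a constant $C$ such that $\|(\nabla^2\Phi(x_k)-B_k)s_k\|\le C\|s_k\|^2$ for all $k$.

Let $\kappa_r=\|(\kappa_{r_1},\ldots,\kappa_{r_m})\|$, and let $r_{\max}$ bound $\|r(x_k)\|$ for all $k$. By monotonicity, we may take $r_{\max}=\|r(x_0)\|$. On the open set in AR we have $\|J\|\le\kappa_r$ and $\|\nabla^2r_i\|\le\kappa_J$. Changing one factor at a time in $\nabla\Phi=J^Tr$ and $\nabla^2\Phi=J^TJ+\sum_ir_i\nabla^2r_i$, we obtain

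$$\|\nabla\Phi(x)-\nabla\Phi(x_k)\|\le L_g\|x-x_k\|,\qquad \|\nabla^2\Phi(x)-\nabla^2\Phi(x_k)\|\le L\|x-x_k\| \tag{2.5}$$

for $x\in[x_k,x_k+s_k]$, where

$$L_g=\kappa_r^2+r_{\max}\kappa_J,\qquad L=2\kappa_J\kappa_r+\kappa_J\sum_i\kappa_{r_i}+r_{\max}\sum_iL_i .$$

Define

$$\overline\sigma=\max\{\sigma_0,\tfrac32\gamma_2(L+C)\},\qquad \nu=\frac{\log(\overline\sigma/\sigma_{\min})}{\log\gamma_1},$$

$$\kappa_g=\left(\frac{1-\kappa_\theta}{\frac12L+C+\overline\sigma+\kappa_\theta L_g}\right)^{1/2},\qquad \alpha=\tfrac16\eta_1\sigma_{\min}\kappa_g^3 .$$

For $r_{\max}=\|r(x_0)\|$, the constant $\overline\sigma$ is that of [4], and $\alpha$ is at least as large as its counterpart there.

Call an iteration *productive* if it is successful and the algorithm does not stop at the point it produces. The estimates in the next lemma are due to [2, 3]. We include their proof so that the argument is complete.

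**Lemma 2.1.** Suppose that AR and AM hold. Then every successful iteration satisfies

$$\Phi(x_k)-\Phi(x_{k+1})\ge\alpha\|\nabla\Phi(x_{k+1})\|^{3/2}. \tag{2.6}$$

If the number $N$ of productive iterations is finite, the algorithm stops after at most $(1+\nu)(N+1)$ iterations, of which at most $N+1$ are successful.

**Proof.** Taylor's theorem, (2.5) and AM give

$$\Phi(x_k+s_k)-m_k(s_k)\le(\tfrac16L+\tfrac12C-\tfrac13\sigma_k)\|s_k\|^3.$$

Thus $\sigma_k\ge\frac32(L+C)$ implies $\rho_k\ge1$ and $\sigma_{k+1}\le\sigma_k$. It follows that $\sigma_{\min}\le\sigma_k\le\overline\sigma$ for all $k$, and so at most $\nu$ consecutive iterations are unsuccessful. Apart from its last iteration, if any, a run consists of $N$ productive iterations and at most $N+1$ blocks of unsuccessful ones. This proves the counts.

Now let $G=\|\nabla\Phi(x_k+s_k)\|$. By (2.5), AM and (2.3),

$$\begin{aligned}
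G&\le\|\nabla\Phi(x_k+s_k)-\nabla m_k(s_k)\|+\|\nabla m_k(s_k)\|\\
&\le(\tfrac12L+C+\overline\sigma)\|s_k\|^2+\kappa_\theta\min\{1,\|s_k\|\}\,(G+L_g\|s_k\|)\\
&\le(\tfrac12L+C+\overline\sigma+\kappa_\theta L_g)\|s_k\|^2+\kappa_\theta G .
\end{aligned}$$

Hence $\|s_k\|\ge\kappa_gG^{1/2}$, and (2.6) follows from (2.4) and $\rho_k\ge\eta_1$. □

In this proof, different iterations are linked only through $\sigma_k$. The lemma therefore remains true if the residual function changes between iterations, provided the constants in AR and AM and the bound $r_{\max}$ are common to all of them. In (2.6), $\Phi$ is then the function used at iteration $k$.

# 3 Evaluation complexity for least-squares problems of arbitrary rank

## 3.1 The termination condition and a one-step estimate

Let $g_r(x)=J(x)^Tr(x)/\|r(x)\|$ if $r(x)\ne0$, and $g_r(x)=0$ otherwise. Given $\epsilon_p,\epsilon_d\in(0,1)$, the stopping test of [4] is

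$$\|r(x_k)\|\le\epsilon_p\quad\text{or}\quad\|g_r(x_k)\|\le\epsilon_d. \tag{3.1}$$

After a productive iteration this test fails, so $\|\nabla\Phi(x_{k+1})\|\ge\epsilon_d\|r(x_{k+1})\|$. Inserting this in (2.6), and using $\frac12(a^2-b^2)\le a(a-b)$, gives

$$\alpha\epsilon_d^{3/2}\,\|r(x_{k+1})\|^{3/2}\le\|r(x_k)\|\,\big(\|r(x_k)\|-\|r(x_{k+1})\|\big). \tag{3.2}$$

Both complexity theorems rest on this inequality.

## 3.2 The complexity bound

We assume that (3.1) fails at $x_0$, since otherwise no iteration is performed. For $\beta\in(0,1)$, define as in [4]

$$\kappa_1=\frac{2\|r(x_0)\|^{1/2}}{\alpha\beta^{3/2}},\qquad \kappa_2=\frac{\|r(x_0)\|^{1/2}}{\beta^{-1/2}-1},\qquad \kappa_{\rm S}=2(1+2\nu).$$

**Theorem 3.1.** Suppose that AR and AM hold and that ARC$_{(\rm S)}$ is stopped by (3.1). For every $\beta\in(0,1)$, the number of productive iterations is at most

$$\max\left\{\kappa_1\epsilon_d^{-3/2},\ \frac{\log(\|r(x_0)\|/\epsilon_p)}{\log(1/\beta)}\right\}. \tag{3.3}$$

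**Proof.** Suppose that at least $N\ge1$ productive iterations occur. Let $R_0=\|r(x_0)\|$, and let $R_j$ be the residual norm after the $j$th of them, so that $R_0\ge\cdots\ge R_N>\epsilon_p$. By the arithmetic–geometric mean inequality and (3.2),

$$N\left(\frac{R_N}{R_0}\right)^{\frac{3}{2N}}
\le\sum_{j=0}^{N-1}\left(\frac{R_{j+1}}{R_j}\right)^{3/2}
\le\frac{1}{\alpha\epsilon_d^{3/2}}\sum_{j=0}^{N-1}\frac{R_j-R_{j+1}}{\sqrt{R_j}}
\le\frac{1}{\alpha\epsilon_d^{3/2}}\int_0^{R_0}\frac{du}{\sqrt u}
=\frac{2\sqrt{R_0}}{\alpha\epsilon_d^{3/2}}. \tag{3.4}$$

If $N$ exceeds the second term of (3.3), then $R_N/R_0>\epsilon_p/R_0>\beta^N$. The left side of (3.4) is then at least $N\beta^{3/2}$, so $N\le\kappa_1\epsilon_d^{-3/2}$. □

Beyond the evaluations at $x_0$, the residual is evaluated once per iteration and the Jacobian once per successful iteration. The bounds of [4, Theorem 3.2] now follow.

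**Corollary 3.2.** Under the assumptions of Theorem 3.1, let $M=\max\{\kappa_1\epsilon_d^{-3/2},\kappa_2\epsilon_p^{-1/2}\}$. Then ARC$_{(\rm S)}$ stops after at most $M+1$ successful iterations and at most $(1+\nu)(M+1)$ iterations in total. Both numbers are $\mathcal{O}(\epsilon^{-3/2})$ for $\epsilon=\min\{\epsilon_p,\epsilon_d\}$. The total is at most $\kappa_{\rm S}M+1$ whenever $M\ge\frac13$, and in particular whenever $\beta\ge\frac1{16}$.

**Proof.** If an integer $N\ge0$ is at most the second term of (3.3), Bernoulli's inequality gives

$$N(\beta^{-1/2}-1)\le\beta^{-N/2}\le(\|r(x_0)\|/\epsilon_p)^{1/2},$$

that is, $N\le\kappa_2\epsilon_p^{-1/2}$. So there are at most $M$ productive iterations, and Lemma 2.1 gives the two counts. If $M\ge\frac13$, then $\nu\le3\nu M$, whence $(1+\nu)(M+1)\le(1+4\nu)M+1\le\kappa_{\rm S}M+1$. Finally, $\|r(x_0)\|>\epsilon_p$ gives $M>1/(\beta^{-1/2}-1)$, which is at least $\frac13$ for $\beta\ge\frac1{16}$. □

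We add three remarks, none of which is needed later.

- The bound (3.3) depends only logarithmically on $\epsilon_p$. This improvement can also be extracted from the argument of [4] by counting its fast iterations separately, and we claim no priority for it.

- If a method satisfies (2.6) with an exponent $q\in[1,2)$ in place of $3/2$, the same proof gives (3.3) with first term $\|r(x_0)\|^{2-q}/[(2-q)\alpha(\beta\epsilon_d)^q]$.

- The total $\lceil\kappa_{\rm S}M\rceil+1$ printed in [4, (3.15)] can fail when $M$ is very small. Take $r(x)=x$ on $\mathbb{R}$, with $\epsilon_p<\frac14$, $\epsilon_d=\frac12$, $x_0=-2\epsilon_p$, $\sigma_0=\sigma_{\min}=1$ and $\gamma_1=\gamma_2=2$. Use $B_k=2\epsilon_p-\sigma_k$ and $s_k=1$ for $k=0,1$, and exact Hessians afterwards. Then (2.2), (2.3) and AM hold with $C=3$. The first two steps are rejected, so at least three iterations occur. Yet choosing first $\beta$ and then $\epsilon_p$ small enough makes $\lceil\kappa_{\rm S}M\rceil+1=2$.

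# 4 The target-following algorithm for equality constraints

We turn to the problem

$$\min_{x\in\mathbb{R}^n}f(x)\quad\text{subject to}\quad c(x)=0, \tag{4.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$. From now on, $g=\nabla f$ and $J$ is the Jacobian of $c$. For a target $t\in\mathbb{R}$, let

$$r(x,t)=\begin{pmatrix}c(x)\\ f(x)-t\end{pmatrix}.$$

We write $g_r(x,t)$ and $g_c(x)$ for the scaled gradients of $r(\cdot,t)$ and $c$, defined as in Section 3.1.

**Algorithm 4.1: Short-Step ARC (ShS-ARC) [4].**

Choose $x_0$, the parameters of Algorithm 2.1, an initial weight $\sigma_1\ge\sigma_{\min}$ for Phase 2, and $\epsilon_p,\epsilon_d\in(0,1)$.

**Phase 1.** Run ARC$_{(\rm S)}$ on the residual $c$ with the test (3.1), and call its output $x_1$. Stop if $\|c(x_1)\|>\epsilon_p$.

**Phase 2.** Let $t_1=f(x_1)-\sqrt{\epsilon_p^2-\|c(x_1)\|^2}$. For $k=1,2,\ldots$:

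1. Obtain $x_{k+1}$ from $x_k$ by one ARC$_{(\rm S)}$ iteration on the residual $r(\cdot,t_k)$.
2. Stop if $\|g_r(x_{k+1},t_k)\|\le\epsilon_d$.
3. If the iteration was unsuccessful, keep $t_{k+1}=t_k$. Otherwise let

$$t_{k+1}=f(x_{k+1})-\sqrt{\|r(x_k,t_k)\|^2-\|r(x_{k+1},t_k)\|^2+(f(x_{k+1})-t_k)^2}. \tag{4.2}$$

The next lemma says that the target falls by at least as much as the residual norm.

**Lemma 4.1.** Every target generated in Phase 2 satisfies $\|r(x_k,t_k)\|=\epsilon_p$ and $f(x_k)-\epsilon_p\le t_k\le f(x_k)$. Consecutive targets satisfy

$$t_k-t_{k+1}\ge\epsilon_p-\|r(x_{k+1},t_k)\|\ge0. \tag{4.3}$$

**Proof.** If $\|c(x)\|\le\epsilon_p$, the smallest $t$ with $\|r(x,t)\|\le\epsilon_p$ is

$$\tau(x)=f(x)-\sqrt{\epsilon_p^2-\|c(x)\|^2}.$$

The first two claims follow once we show that $t_k=\tau(x_k)$, which is true for $k=1$. If it is true for $k$, then $d=\epsilon_p-\|r(x_{k+1},t_k)\|$ is nonnegative by monotonicity, and the radicand in (4.2) equals $\epsilon_p^2-\|c(x_{k+1})\|^2$. Hence $t_{k+1}=\tau(x_{k+1})$ after a successful iteration, while an unsuccessful one changes neither $x_k$ nor $t_k$.

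The triangle inequality gives $\|r(x_{k+1},t_k-d)\|\le\|r(x_{k+1},t_k)\|+d=\epsilon_p$. By the minimality of $\tau(x_{k+1})$, we conclude that $t_{k+1}\le t_k-d$. □

# 5 Complexity of the target-following algorithm

The first two assumptions below collect those made in [4].

**AC.1** The function $c$ is twice continuously differentiable, with $\|c\|\le c_{\rm up}$ on $\mathbb{R}^n$. It and its first two derivatives are Lipschitz continuous on $\mathbb{R}^n$.

**AC.2** For some $\kappa_c>0$, the function $f$ is twice continuously differentiable near $\mathcal{C}_1=\{x:\|c(x)\|\le\kappa_c\}$. On $\mathcal{C}_1$, it and its first two derivatives are Lipschitz continuous, and $f_{\rm low}\le f\le f_{\rm up}$.

These say nothing about $f$ away from $\mathcal{C}_1$, so some link between the run and that set is needed.

**AC.3** Either (a) all Phase 2 segments $[x_k,x_k+s_k]$ lie in the interior of $\mathcal{C}_1$, or (b) $\epsilon_p\le\frac12\kappa_c$.

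Alternative (a) is implicit in [4], where the least-squares assumptions for $r(\cdot,t_k)$ are deduced from the properties of $f$ on $\mathcal{C}_1$. We add (b) because it can be checked before the run. The second paragraph of the next proof is needed only for this addition.

**Lemma 5.1.** Suppose that AC.1–AC.3 hold, and that AM holds in both phases with a fixed constant $C$. Then Lemma 2.1 applies to each phase, with common constants $\alpha$ and $\nu$ that do not depend on $x_0$, $\epsilon_p$, $\epsilon_d$ or the targets.

**Proof.** In Phase 1, AR follows from AC.1, and we take $r_{\max}=c_{\rm up}$. In Phase 2, Lemma 4.1 allows $r_{\max}=1$. Under (a), AR holds for all the functions $r(\cdot,t_k)$ with the same constants, because they differ only by constant vectors. We use the smaller $\alpha$ and the larger $\nu$ of the two phases.

Under (b), fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12\kappa_c^2]$ and to $0$ on $[\frac34\kappa_c^2,\infty)$, and let $\tilde f=\chi(\|c\|^2)f$. On the open set $\{\|c\|<\kappa_c\}$, the functions $f$ and $c$ and their first two derivatives are bounded and Lipschitz, so the same is true of $\tilde f$. On the open set $\{\|c\|^2>\frac34\kappa_c^2\}$, $\tilde f$ vanishes. These sets cover $\mathbb{R}^n$, so $\tilde f$ and its first two derivatives are globally Lipschitz. Now $\tilde f=f$ near every point with $\|c\|\le\epsilon_p$, and hence near every Phase 2 iterate. A trial point with $\|c\|>\epsilon_p$ gives $\rho_k<0$ for either objective, by Lemma 4.1. The run is therefore also a run for $\tilde f$, for which AR holds on all of $\mathbb{R}^n$. □

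**Theorem 5.2.** Under the assumptions of Lemma 5.1, ShS-ARC stops at a point $x$ that satisfies either

$$\|c(x)\|\le\epsilon_p\quad\text{and}\quad\frac{\|J(x)^Ty+g(x)\|}{\|(y,1)\|}\le\epsilon_d\quad\text{for some }y\in\mathbb{R}^m, \tag{5.1}$$

or

$$\|g_c(x)\|\le\epsilon_d. \tag{5.2}$$

It uses at most

$$\kappa_{f,c}\max\{\epsilon_d^{-3/2}\epsilon_p^{-1/2},\ \epsilon_p^{-1}\} \tag{5.3}$$

evaluations of $f$, $c$ and their derivatives, where $\kappa_{f,c}$ does not depend on $x_0$, $\epsilon_p$ or $\epsilon_d$. If $\epsilon_d\le\epsilon_p^{1/3}$, this bound equals $\kappa_{f,c}\,\epsilon_d^{-3/2}\epsilon_p^{-1/2}$.

**Proof.** By Corollary 3.2 with $\beta=\frac14$, the number of Phase 1 iterations is at most

$$(1+\nu)\left(1+c_{\rm up}^{1/2}\max\{16\alpha^{-1}\epsilon_d^{-3/2},\epsilon_p^{-1/2}\}\right).$$

Consider a productive iteration of Phase 2, and put

$$\theta=\frac{\|r(x_{k+1},t_k)\|}{\epsilon_p}\in[0,1],\qquad W=\frac{1}{\alpha\epsilon_d^{3/2}\epsilon_p^{1/2}}+\frac{3}{2\epsilon_p}.$$

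Since $\|r(x_k,t_k)\|=\epsilon_p$, inequality (3.2) reads $\alpha\epsilon_d^{3/2}\theta^{3/2}\le\epsilon_p^{1/2}(1-\theta)$. Bernoulli's inequality, this estimate and (4.3) give in turn

$$1\le\theta^{3/2}+\tfrac32(1-\theta)\le W\epsilon_p(1-\theta)\le W(t_k-t_{k+1}). \tag{5.4}$$

By Lemma 4.1, AC.2 and AC.3, the targets are nonincreasing and lie in $[f_{\rm low}-1,f_{\rm up}]$. Summing (5.4) shows that at most $(f_{\rm up}-f_{\rm low}+1)W$ iterations of Phase 2 are productive. By Lemma 2.1, this phase stops within

$$(1+\nu)\big(1+(f_{\rm up}-f_{\rm low}+1)W\big)$$

iterations. The problem functions are evaluated at the start of each phase and at one new point per iteration, so (5.3) follows.

A stop in Phase 1 gives (5.2) directly. At a stop in Phase 2, the pair $(x,t)=(x_{k+1},t_k)$ satisfies $\|c(x)\|\le\|r(x,t)\|\le\epsilon_p$ and

$$\|J(x)^Tc(x)+(f(x)-t)g(x)\|\le\epsilon_d\,\|(c(x),f(x)-t)\|.$$

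If $f(x)=t$, this is (5.2). Otherwise, division by $|f(x)-t|$ gives (5.1) with $y=c(x)/(f(x)-t)$. □

The case $\epsilon_d\le\epsilon_p^{1/3}$ is [4, Theorem 5.4], and the choice $\epsilon_d=\epsilon_p^{2/3}$ gives the order $\epsilon_p^{-3/2}$.

As in [4], the algorithm stops if a step lands exactly on $r(x_{k+1},t_k)=0$. In that event, (5.2) holds only by the convention that $g_c=0$ where $c=0$. One may instead continue from such a point, as later versions of the method do (see, for example, [7]). Inequality (3.2) is trivially true for that step, so the proof and the bound are unchanged. Outcome (5.2) then comes with $c(x)\ne0$.

# 6 Conclusions

Under the assumptions of Sections 2.2 and 5, both complexity theorems of [4] follow from the standard ARC$_{(\rm S)}$ estimates through the single inequality (3.2). For least squares, the chain (3.4) replaces the partition of the iterations, the four decrease estimates of [4, Lemma 3.1] and their summation. For equality constraints, Lemma 4.1 and the chain (5.4) replace Lemmas 4.1, 5.2 and 5.3 of [4], including the auxiliary optimization problem. The shorter argument also gives a logarithmic dependence on $\epsilon_p$ in the least-squares bound, and a constrained bound that needs no relation between the two tolerances.
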